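\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\mone}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\allowdisplaybreaks

\title[Distribution-Free Minimax Posterior Contraction]{Distribution-Free Minimax Posterior Contraction\\ in Overparameterized Nonlinear Regression}
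\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dense models with far more parameters than observations can predict well when the covariance $\Sigma$ of the covariates has a favorable spectrum. For generalized linear models, Wakayama (2024) gave a posterior contraction theorem that requires concentration of the sample covariance and rapid eigenvalue decay, and whose rate is never faster than $n^{-1/4}$. This study removes both requirements and identifies the optimal rate. We construct a spectral prior with no tuning parameters. For models with bounded Kullback--Leibler divergences, coefficients of norm at most $R$, and every covariate distribution with finite second moments, its posterior contracts at the squared rate $t$ that solves $\log\det(I+R^4\Sigma^2/t^2)=nt$. Logistic and ReLU models reach the same rate after a fixed randomization of the responses. A lower bound shows that the rate is minimax up to one logarithmic factor for every spectrum and every non-even link. It is minimax up to constants for a sine link and, when the three leading eigenvalues are of order $R^{-2}$, for saturating links such as tanh, softplus, and ReLU. For fixed $R$ and $\|\Sigma\|_{\mathrm{op}}\asymp1$, uniformly consistent prediction is therefore possible exactly when $\tr(\Sigma^2)=o(n)$, however large the trace may be.
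\end{abstract}

\maketitle

\section{Introduction}
The number of parameters is often a poor guide to how well a model predicts. In linear regression, the theory of benign overfitting replaces this number with functionals of the covariance spectrum \cite{BLLT20,TB23}. That theory relies on closed-form estimators and light-tailed covariates. It leaves open which functional of the spectrum measures the difficulty of prediction when the model is nonlinear and the covariate distribution is arbitrary.

Wakayama \cite{W24} approached the nonlinear problem from the Bayesian side, building on \cite{WI23}. Half of the sample supplies an empirical covariance $\hat\Sigma$, whose leading part serves as the prior covariance of the coefficient, and the other half supplies the likelihood. Theorem~1 of \cite{W24} states that the posterior in a generalized linear model (GLM) contracts at a rate $\varepsilon_n$ if $\hat\Sigma$ approximates $\Sigma$ in operator norm to relative accuracy $\rho_n$ and, among other conditions,
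\begin{equation}\label{eq:old}
n^{-1/2}\lesssim\rho_n\lesssim\varepsilon_n^2\to0,\qquad \sum_{j>d}\lambda_j\lesssim\varepsilon_n^4,\qquad d(\log n)^c\lesssim n\varepsilon_n^2\quad\text{for all }c>0 .
\end{equation}
Here the $\lambda_j$ are the eigenvalues of $\Sigma$, and $d$ is a truncation level. Thus the rate cannot be faster than $n^{-1/4}$, the tail of the spectrum must have a vanishing sum, and optimality is not addressed.

In this paper, we drop all of these conditions on the covariates and determine the best possible rate. The contributions are the following.
\begin{itemize}
\item For one prior without tuning parameters, we prove a nonasymptotic contraction bound under every covariate distribution with finite second moments (Theorem~\ref{thm:upper}). In its sharper form, the bound depends on the \emph{squared} eigenvalues. It applies even when $\hat\Sigma$ is inconsistent and $\tr(\Sigma)\gg n$.
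\item We prove matching lower bounds for all predictors (Theorem~\ref{thm:lower}). They show that the squared eigenvalues cannot be avoided, and that the logarithm in the rate is needed for common activation functions. A necessary and sufficient condition for consistency follows (Corollary~\ref{cor:minimax}).
\item We extend the sharper rate to binary and Gaussian responses with any Lipschitz link (Theorem~\ref{thm:random}), and treat the unclipped $L_2$ loss for unbounded links (Theorem~\ref{thm:unbounded}).
\end{itemize}

\subsection{Related work}
Known dimension-free bounds for nonlinear models involve the first power of the small eigenvalues. For Gaussian priors, bounds in terms of $\log\det(I+\Sigma/\tau)$ go back to \cite{KN04,SKF08}, and posterior contraction is covered by \cite{VZ08}. Our slower rate $r_1$ below is of this type. With an oracle choice of the prior scale it is essentially known, and our addition is that it is attained adaptively under any design. Local Rademacher complexities \cite{BBM05} give bounds of order $d/n+(\sum_{j>d}\lambda_j/n)^{1/2}$ for bounded problems, and \cite{WBTY25} obtains a bound of this form for logistic regression with Gaussian covariates. Under their stronger assumptions, these bounds save a logarithm on the leading eigenvalues. All of them become trivial once the tail of the spectrum sums to more than $n$.

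Squared tail eigenvalues are known to matter in \emph{linear} regression with Gaussian or sub-Gaussian covariates, through negative ridge penalties \cite{TB23} and corrected principal component regression \cite{Z26}. The related device of taking inner products between two halves of a sample appears in \cite{BBV06,YA10}. Sharp minimax rates in linear regression are available for a known design distribution \cite{PWX24}, and for classes of Gaussian designs with unknown eigenvectors \cite{DPR26}. We know of no earlier bound in terms of $\Sigma^2$ that assumes only second moments, and no earlier determination of the minimax rate over all designs with a given spectrum. The ideas borrowed in the proofs are credited where they are used.

\subsection{Organization}
Section~\ref{sec:model} describes the model and the prior. Section~\ref{sec:main} states the contraction theorem and the lower bounds. Section~\ref{sec:ext} covers general Lipschitz links, and Section~\ref{sec:disc} discusses what remains open. All theorems are proved in the Appendix.

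\subsection{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\preceq$ for the positive semidefinite order. The Kullback--Leibler (KL) divergence is $K(P,P')$, and the squared Hellinger distance is $H^2(P,P')=1-\int\sqrt{\dd P\,\dd P'}$, so that $H^2\le K\wedge1$. The relations $\lesssim$ and $\asymp$ hide constant factors. Positive constants $c$ and $C$ may change between occurrences.

\section{Generalized Linear Regression with Arbitrary Covariates}\label{sec:model}

\subsection{Setting}
Let $(Q_u)_{u\in\R}$ be a known family of distributions with jointly measurable densities $q_u(y)$, and let $g(u)$ be the mean of $Q_u$. We observe $n=2m$ independent copies $\mD=\{(x_i,y_i)\}_{i=1}^n$ of a pair $(X,Y)$ with
\begin{equation}\label{eq:model}
X\sim P_X\ \text{ on }\R^p,\qquad Y\mid X\sim Q_{X^\top\beta^*}.
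\end{equation}
The one-parameter GLM with link $g$ is the case in which $Q_u$ belongs to an exponential family. Let $P_\beta$ be the joint law of $(X,Y)$ under the coefficient $\beta$, and put $f_\beta(x)=g(x^\top\beta)$.

Fix $R>0$ and a nonzero vector $\lambda$ with $\lambda_1\ge\dots\ge\lambda_p\ge0$. Let $\mP(\lambda)$ be the set of all centered distributions on $\R^p$ whose covariance $\Sigma$ has $j$th largest eigenvalue at most $\lambda_j$ for every $j$. Throughout, we suppose that
\[
P_X\in\mP(\lambda)\qquad\text{and}\qquad\|\beta^*\|\le R .
\]
This ball is the one on which the prior of \cite{W24} is placed. No relation among $n$, $p$, $R$, and $\lambda$ is imposed.

Besides the Hellinger distance, we measure the error of a predictor $f$ by
\[
\mE(f)=\int\big\{(f-f_{\beta^*})^2\wedge1\big\}\,\dd P_X .
\]
If $g$ is bounded, $\mE(f_\beta)$ is equivalent to the loss $\|f_\beta-f_{\beta^*}\|_{L_2(P_X)}^2$ used in \cite{W24}. For an unbounded link, the clipping cannot be omitted without a tail condition. Indeed, take the identity link, and let $X=\pm(\lambda_1/\delta)^{1/2}e_1$ with probability $\delta\ll1/n$ and $X=0$ otherwise. Then $\beta^*=Re_1$ and $\beta^*=-Re_1$ are nearly indistinguishable, while their squared $L_2$ distance is $4R^2\lambda_1$.

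\subsection{Method}
Split the sample into halves $\mD_1=\{(x_i,y_i)\}_{i\le m}$ and $\mD_2=\{(x_i,y_i)\}_{i>m}$, with design matrices $\bX_1,\bX_2\in\R^{m\times p}$. We use three covariance shapes,
\[
\Gamma_0=0,\qquad\Gamma_1=I_p,\qquad\Gamma_2=\bX_1^\top\bX_1 .
\]
The last is the empirical covariance shape of \cite{WI23,W24}, without centering or truncation. In place of a rank and a radius, we introduce a random scale $s$ and penalize it by a determinant.

\begin{definition}[Spectral Prior with Determinantal Weights]
Let $\pi_0(\dd s)=(1+s)^{-2}\dd s$ on $(0,\infty)$, let $\gamma_{k,s}=N(0,s\Gamma_k)$, and set
\begin{equation}\label{eq:prior}
\Delta_k(s)=\det\big(I_m+s\bX_2\Gamma_k\bX_2^\top\big)^{-1/2},\qquad
\tilde\Pi=\frac13\sum_{k=0}^2\int_0^\infty\Delta_k(s)\,\gamma_{k,s}\,\pi_0(\dd s).
\end{equation}
The prior distribution of $\beta$ is $\tilde\Pi$ divided by its total mass.
\end{definition}

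The prior involves only the covariates. It does not depend on $R$, $\lambda$, or the link. The weight $\Delta_k(s)$ is small at scales where prior draws are too flexible to be learned from $m$ observations. Lemma~\ref{lem:sieve} makes this precise without any concentration of the empirical covariance.

\begin{definition}[Posterior Distribution]
For a Borel set $B\subset\R^p$,
\[
\Pi(B\mid\mD)=\frac{\int_B\prod_{i>m}q_{x_i^\top\beta}(y_i)\,\tilde\Pi(\dd\beta)}{\int_{\R^p}\prod_{i>m}q_{x_i^\top\beta}(y_i)\,\tilde\Pi(\dd\beta)} .
\]
\end{definition}
This is the ordinary posterior given the covariates and the responses in $\mD_2$. The likelihood is not tempered.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
Our assumptions concern only the response family. The first is the pointwise form of the KL condition in \cite[Assumption~3]{W24}. The condition on the KL variation made there is not needed.

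\begin{assumption}\label{ass:1}
There is $L\ge1$ such that $K(Q_u,Q_v)\le L(u-v)^2$ for all $u,v\in\R$.
\end{assumption}

The second assumption adds that the divergences are bounded.

\begin{assumption}\label{ass:2}
There is $L\ge1$ such that $K(Q_u,Q_v)\le L\{(u-v)^2\wedge1\}$ for all $u,v\in\R$.
\end{assumption}

\begin{example}\label{ex:models}
Let $g$ be Lipschitz.
\begin{enumerate}
\item For Gaussian noise with known variance $\sigma^2$, we have $K(Q_u,Q_v)=\{g(u)-g(v)\}^2/(2\sigma^2)$. Assumption~\ref{ass:1} always holds, and Assumption~\ref{ass:2} holds for bounded links such as tanh.
\item For Poisson responses with $c\le g\le C$, and binary responses with $c\le g\le1-c$, the $\chi^2$ bound gives $K(Q_u,Q_v)\lesssim\{g(u)-g(v)\}^2$. Hence Assumption~\ref{ass:2} holds.
\item Logistic regression satisfies Assumption~\ref{ass:1}, as does Poisson regression with $g$ bounded and $\log g$ Lipschitz. In both, the natural parameter is Lipschitz in $u$ and the variance is bounded.
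\end{enumerate}
\end{example}

\subsection{Posterior Contraction}
Put $\bar t=1\wedge R^2\lambda_1$. For $k\in\{1,2\}$, define
\begin{equation}\label{eq:rate}
\Lambda_k(\tau)=\sum_{j=1}^p\log\Big(1+\frac{\lambda_j^k}{\tau^k}\Big),\qquad
r_k=\max\big\{t\in(0,\bar t\,]:\Lambda_k(t/R^2)\ge nt\big\},
\end{equation}
and let $\bar r_k=r_k+(1+|\log R|)/n$. These are squared rates, to be compared with $\varepsilon_n^2$.

\begin{theorem}\label{thm:upper}
Let $k\in\{1,2\}$ and suppose that Assumption~$k$ holds. There is a universal constant $C$ such that, for all $n,p,R,\lambda$, all $P_X\in\mP(\lambda)$, and all $\|\beta^*\|\le R$,
\begin{equation}\label{eq:main}
\Ep\int H^2(P_\beta,P_{\beta^*})\,\Pi(\dd\beta\mid\mD)\le CL^2\,\bar r_k .
\end{equation}
If every $Q_u$ has variance at most $\sigma^2$, the same bound holds for $\mE(f_\beta)$, with $C$ depending on $\sigma$. If in addition $|g|\le G$, then
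\[
\Ep\int\|f_\beta-f_{\beta^*}\|^2_{L_2(P_X)}\,\Pi(\dd\beta\mid\mD)\le C_{\sigma,G}\,L^2\,\bar r_k .
\]
\end{theorem}

Since $\log(1+x^2)\le2\log(1+x)$, we always have $r_2\le2r_1$. The first term of $\Lambda_k$ alone gives
\begin{equation}\label{eq:floor}
r_k\ge R^2\lambda_1\wedge\frac{\log2}{n}.
\end{equation}
Hence $\bar r_k\asymp r_k$ when $R$ is fixed and $nR^2\lambda_1\ge1$. If $R$ is known, running the method on the covariates $Rx_i$ removes the term $|\log R|$.

The rates have a simple explicit bound. For every integer $0\le d\le p$,
\begin{equation}\label{eq:explicit}
r_k\le\frac{1+4d\log(1+nR^2\lambda_1)}{n}+\Big(\frac{2R^{2k}}{n}\sum_{j>d}\lambda_j^k\Big)^{1/(k+1)} .
\end{equation}
Indeed, if $t=r_k\ge1/n$, then $nt\le2d\log(1+nR^2\lambda_1)+t^{-k}R^{2k}\sum_{j>d}\lambda_j^k$, and one of the two terms on the right is at least $nt/2$.

Suppose that $R$ is fixed, $\lambda_1$ is bounded, and \eqref{eq:old} holds. Then \eqref{eq:explicit} yields
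\begin{equation}\label{eq:compare}
\bar r_1\lesssim\frac{1+d\log n}{n}+\frac{\varepsilon_n^2}{\sqrt n}=o\Big(\frac{\varepsilon_n^2}{(\log n)^c}\Big)\qquad\text{for every }c>0 .
\end{equation}
Thus even the slower of our two rates is faster than every rate admitted by \cite[Theorem~1]{W24}. Example~\ref{ex:spectra} below shows that the gain is often polynomial.

The theorem also covers point estimators. By Jensen's inequality, the predictive distribution $\int P_\beta\,\Pi(\dd\beta\mid\mD)$ satisfies the Hellinger bound, and the posterior mean $\int f_\beta\,\Pi(\dd\beta\mid\mD)$ satisfies the $L_2$ bound.

\subsection{Minimax Optimality}
Define the minimax risk
\[
\mR_n=\inf_{\hat f}\ \sup_{P_X\in\mP(\lambda),\ \|\beta^*\|\le R}\Ep\,\mE(\hat f).
\]
The infimum runs over all predictors based on $\mD$. They may be randomized, may use $\lambda$ and $R$, and need not be of the form $f_\beta$. Let $N(\tau)=\sum_j\{(\lambda_j/\tau)\wedge1\}^2$.

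\begin{theorem}\label{thm:lower}
Suppose that $g$ is not an even function. The following bounds hold for all $n,p,R,\lambda$, with $c>0$ depending only on the family $(Q_u)$ and, in {\rm(iii)}, on $\kappa$.
\begin{enumerate}
\item[(i)] For every $t\in(0,\bar t\,]$, we have $\mR_n\ge c\,\{t\wedge n^{-1}N(t/R^2)\}$. In particular,
\[
\mR_n\ge\frac{c\,r_2}{\log(2+nR^2\lambda_1)} .
\]
\end{enumerate}
Suppose further that $K(Q_u,Q_v)\le L'\{g(u)-g(v)\}^2$ for some $L'$ and all $u,v$.
\begin{enumerate}
\item[(ii)] If $g(u)=g_0+g_1\sin u$, then $\mR_n\ge c\,r_2$.
\item[(iii)] Let $g(u)=g_-+O(|u|^{-\alpha})$ as $u\to-\infty$, for some $g_-\in\R$ and $\alpha>0$. If $p\ge3$ and $\lambda_1\le\kappa(\lambda_3\wedge R^{-2})$, then $\mR_n\ge c\,r_2$.
\end{enumerate}
\end{theorem}

Part (i) covers every nonconstant monotone link. Part (ii) shows that, as a statement about all Lipschitz links, the rate $r_2$ cannot be improved for any spectrum or radius. Part (iii) shows that the tanh, sigmoid, softplus, and ReLU neurons with Gaussian noise already attain this worst case.

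\begin{corollary}\label{cor:minimax}
Suppose that Assumption~\ref{ass:2} holds, the variances of the $Q_u$ are bounded, and $g$ is not even.
\begin{enumerate}
\item[(a)] In cases {\rm(ii)} and {\rm(iii)}, $\mR_n\asymp r_2$ whenever $nR^2\lambda_1\ge1$. The posterior computed from the covariates $Rx_i$ attains this rate.
\item[(b)] Let $R$ be fixed, and let $p$ and $\lambda$ vary with $n$ subject to $\lambda_1\asymp1$. Then $\mR_n\to0$ if and only if $\sum_j\lambda_j^2=o(n)$. In that case the posterior is uniformly consistent.
\end{enumerate}
\end{corollary}

\begin{proof}
A posterior draw is a randomized predictor, so (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and \eqref{eq:floor}. Sufficiency in (b) follows from \eqref{eq:explicit} with $d=0$. For necessity, take $t=\bar t$ in Theorem~\ref{thm:lower}(i) and use $N(\bar t/R^2)\ge\sum_j\lambda_j^2/\lambda_1^2$.
\end{proof}

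\begin{example}\label{ex:spectra}
Let $R=1$ and $p/n\to\infty$.
\begin{enumerate}
\item If $\lambda_j=j^{-a}$ with $a>0$, evaluating \eqref{eq:rate} gives
\[
r_2\asymp\begin{cases}
n^{-a/(a+1)}, & a>1/2,\\
1\wedge(n^{-1}\log p)^{1/3}, & a=1/2,\\
1\wedge(p^{1-2a}/n)^{1/3}, & a<1/2 .
\end{cases}
\]
Here $N(r_2)\asymp\Lambda_2(r_2)$, so $\mR_n\gtrsim r_2$ for every non-even link. By comparison, \eqref{eq:old} requires $a>1$ and forces $\varepsilon_n^2\gtrsim n^{-1/2}\vee n^{-(a-1)/(a+1)}$. For $1/2<a\le1$, the rate $r_2$ does not depend on $p$, whereas bounds based on the trace become trivial for large $p$.
\item If $\lambda_j=e^{-aj}$, then $r_1\asymp r_2\asymp(\log n)^2/n$, against $\varepsilon_n^2\gtrsim n^{-1/2}$ in \eqref{eq:old}. By Theorem~\ref{thm:lower}(iii), both logarithms are necessary for saturating neurons.
\end{enumerate}
\end{example}

\section{Extension to General Lipschitz Links}\label{sec:ext}
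Logistic regression and the ReLU neuron satisfy Assumption~\ref{ass:1} but not Assumption~\ref{ass:2}, because one badly fitted observation can have an arbitrarily large effect on the likelihood. Theorem~\ref{thm:upper} gives them the rate $\bar r_1$. To reach $\bar r_2$, we pass the responses through a fixed channel built from random Fourier features \cite{RR07}. Independently for each observation, replace $Y$ by $\tilde Y=(\Omega,\Psi,W)$, where $\Omega\sim N(0,1)$ and $\Psi\sim\mathrm{Unif}[0,2\pi]$ are independent of each other and of the data, and
\begin{equation}\label{eq:channel}
W\mid(X,Y,\Omega,\Psi)\sim\mathrm{Ber}\big(\tfrac12+\tfrac14\sin(\Omega Y+\Psi)\big).
\end{equation}
Let $\Pi(\cdot\mid\tilde\mD)$ be the posterior under the prior \eqref{eq:prior} and the exact likelihood of the new responses.

\begin{theorem}\label{thm:random}
Let $Q_u=\mathrm{Ber}(g(u))$ or $Q_u=N(g(u),\sigma^2)$, where $g$ is Lipschitz. Then
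\[
\Ep\int\mE(f_\beta)\,\Pi(\dd\beta\mid\tilde\mD)\le C\,\bar r_2,
\]
where $C$ depends only on $\sigma$ and the Lipschitz constant. Consequently, with this posterior, Corollary~\ref{cor:minimax} holds for these models without Assumption~\ref{ass:2}.
\end{theorem}

This includes the probit link, which is excluded in \cite{W24}. Finally, we return to the original posterior and remove the clipping for unbounded links.

\begin{theorem}\label{thm:unbounded}
Suppose that Assumption~\ref{ass:1} holds, the variances of the $Q_u$ are bounded, $g$ is Lipschitz, and $|g(u)|\to\infty$ as $u\to\infty$ or as $u\to-\infty$. Suppose also that $\|\beta^*\|_\Sigma\le\kappa$ and
\begin{equation}\label{eq:tail}
\Pr\big(|X^\top b|>z\|b\|_\Sigma\big)\le2e^{-z/\kappa}\qquad\text{for all }b\in\R^p,\ z>0 .
\end{equation}
Then, for a constant $C$ depending only on $(Q_u)$ and $\kappa$, and for every $M>0$,
\[
\Ep\,\Pi\Big(\|f_\beta-f_{\beta^*}\|_{L_2(P_X)}^2>M\bar r_1(\log n)^2\ \Big|\ \mD\Big)\le C\big(M^{-1}+\bar r_1\big).
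\]
\end{theorem}

The growth condition holds for every unbounded monotone link. Condition \eqref{eq:tail} holds for log-concave covariates and for covariates that are sub-Gaussian relative to $\Sigma$, which are the two classes named in \cite{W24}. By \eqref{eq:compare}, the rate is again $o(\varepsilon_n^2)$ under \eqref{eq:old}.

\section{Discussion}\label{sec:disc}
Over all covariate distributions with a given spectrum, the difficulty of nonlinear prediction is measured by $\log\det(I+\Sigma^2/\tau^2)$. The result also explains why sample splitting and an empirical prior covariance are useful. One factor $\Sigma$ comes from the prior and the other from the design, and the two remain independent. The prior covariance does not have to estimate $\Sigma$ consistently for this to work.

Several limitations remain. Our theorems concern the prior \eqref{eq:prior}, not the truncated prior of \cite{W24}. For logistic regression, the upper and lower bounds agree for power-law spectra but may differ by a logarithm in general. We do not know whether the randomization \eqref{eq:channel} can be avoided when Assumption~\ref{ass:2} fails. For unbounded links, the unclipped loss is controlled under the conditions of Theorem~\ref{thm:unbounded}, which do not follow from the assumptions of \cite{W24}. An unknown noise variance and the coverage of credible sets are not studied here.

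\appendix

\section{Proof of the Posterior Contraction}
The proof follows the testing approach of \cite{GGV00}. We first construct sieves, then derive an oracle inequality, and finally approximate $\beta^*$ in the span of the first half of the sample. The proof of \eqref{eq:main} allows responses in any measurable space.

Write $\Gamma_k=T_kT_k^\top$ with $T_0=0$, $T_1=I_p$, and $T_2=\bX_1^\top$. Let $\Ep_1$ denote expectation given $\mD_1$. We use three standard facts, in which $\theta$ is a standard Gaussian vector.
\begin{enumerate}
\item[(F1)] If $f\ge0$ is even, then $\Ep f(\theta-h)\ge e^{-\|h\|^2/2}\Ep f(\theta)$. Indeed, the left side equals $e^{-\|h\|^2/2}\Ep[f(\theta)\cosh(h^\top\theta)]$.
\item[(F2)] If $A_0$ is closed and $\Pr(\theta\in A_0)\ge e^{-v}$, then $\Pr\{\mathrm{dist}(\theta,A_0)>\sqrt{8v}\}\le e^{-v}$. This follows from the Gaussian isoperimetric inequality \cite{B75} and $\Pr\{N(0,1)>\sqrt{2v}\}\le e^{-v}$.
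\item[(F3)] If $\mathcal B$ is a dominated convex set of laws with $H(P,P')\ge\delta$ for all $P'\in\mathcal B$, then some test of $P$ against $\mathcal B$ based on $m$ observations has both error probabilities at most $e^{-m\delta^2}$. This is due to Le Cam and Birg\'e; see \cite[Appendix~D]{GV17}.
\end{enumerate}

\subsection{Sieves}
The passage from small-ball probabilities to entropy in the next lemma is that of \cite{KL93,VZ08}. The new step is \eqref{eq:laplace}, which bounds the expected determinantal weight by a small-ball probability.

\begin{lemma}\label{lem:sieve}
Suppose that Assumption~\ref{ass:1} holds. Fix $\mD_1$, $k\in\{0,1,2\}$, and $v>0$. There is a closed set $F_k\subset\R^p$, not depending on $\mD_2$, such that $\{P_\beta:\beta\in F_k\}$ is covered by at most $e^{5v}$ Hellinger balls of radius $(27Lv/m)^{1/2}$, and
\[
\Ep_1\int\Delta_k(s)\,\gamma_{k,s}(F_k^c)\,\pi_0(\dd s)\le4e^{-v}.
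\]
\end{lemma}

\begin{proof}
Let $\varrho(\beta)^2=\int\{1-e^{-(x^\top\beta)^2/2}\}P_X(\dd x)$. Then $\varrho(\beta-\beta')$ is the Hellinger distance between two Gaussian linear models with noise variance $1/4$, so it is a pseudometric. Since $H^2(Q_u,Q_{u'})\le L\{(u-u')^2\wedge1\}$ and $z^2\wedge1\le3(1-e^{-z^2/2})$,
\begin{equation}\label{eq:Hrho}
H^2(P_\beta,P_{\beta'})\le3L\,\varrho(\beta-\beta')^2 .
\end{equation}
Put $\epsilon=(v/m)^{1/2}$ and $A=\{\varrho\le\epsilon\}$. This set is closed, symmetric, star-shaped about $0$, and a neighborhood of $0$. A Gaussian integral gives $\Delta_k(s)=\int e^{-\|\bX_2\beta\|^2/2}\gamma_{k,s}(\dd\beta)$. The rows of $\bX_2$ are independent, so
\begin{equation}\label{eq:laplace}
\Ep_1\Delta_k(s)=\int\{1-\varrho(\beta)^2\}^m\gamma_{k,s}(\dd\beta)\le\gamma_{k,s}(A)+e^{-v}.
\end{equation}

The set $S=\{s:\gamma_{k,s}(A)\ge e^{-v}\}$ contains all small $s$. Choose $s_0\in S$ so large that $\pi_0(S\cap(s_0,\infty))\le e^{-v}$. Using $\Delta_k\le1$ on $S$ and \eqref{eq:laplace} outside $S$, we obtain
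\begin{equation}\label{eq:large}
\int_{s>s_0}\Ep_1\Delta_k(s)\,\pi_0(\dd s)\le3e^{-v}.
\end{equation}
Let $T=\sqrt{s_0}\,T_k$, $A_0=\{\theta:T\theta\in A\}$, $U=\{Th:\|h\|\le\sqrt{8v}\}$, and $F_k=A+U$. By (F2), $\gamma_{k,s_0}(F_k^c)\le e^{-v}$. As $F_k$ is star-shaped, the same holds for all $s\le s_0$. Together with \eqref{eq:large}, this proves the mass bound.

Suppose that $Th_1,\dots,Th_J$, with $\|h_j\|\le\sqrt{8v}$, have pairwise $\varrho$-distances greater than $2\epsilon$. The sets $h_j+A_0$ are then disjoint, and by (F1) each has Gaussian measure at least $e^{-4v}e^{-v}$. Hence $J\le e^{5v}$. A maximal such family is a $2\epsilon$-net of $U$, and therefore a $3\epsilon$-net of $F_k$. Now apply \eqref{eq:Hrho}.
\end{proof}

\subsection{An oracle inequality}
Let $\ell(z)=z^2$ under Assumption~\ref{ass:1}, and $\ell(z)=z^2\wedge1$ under Assumption~\ref{ass:2}. In both cases, $\ell(a+b)\le2\ell(a)+2b^2$. Below, $X\sim P_X$ is independent of the data.

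\begin{proposition}\label{prop:oracle}
For every $k\in\{0,1,2\}$, every $s>0$, and every $\mD_1$-measurable vector $w$,
\begin{multline*}
\Ep\int H^2(P_\beta,P_{\beta^*})\,\Pi(\dd\beta\mid\mD)\\
\le CL^2\Big[\Ep\,\ell\big(X^\top(\beta^*-T_kw)\big)+\frac{1+|\log s|+s^{-1}\Ep\|w\|^2-\Ep\log\Delta_k(s)}{m}\Big].
\end{multline*}
\end{proposition}

\begin{proof}
Let $\mL(\beta)=\prod_{i>m}q_{x_i^\top\beta}(y_i)/q_{x_i^\top\beta^*}(y_i)$ and $Z=\int\mL\,\dd\tilde\Pi$. The laws $Q_u$ are mutually absolutely continuous, so $\mL(\beta)$ has mean one given the covariates. In particular, $\Ep Z\le1$.

\emph{Step 1: testing.} Fix $\mD_1$ and $v>0$. Put $\delta^2=27Lv/m$ and $B_v=\{\beta:H(P_\beta,P_{\beta^*})>3\delta\}$. Among the at most $3e^{5v}$ balls given by Lemma~\ref{lem:sieve} for the three components, keep those that contain some $P_\beta$ with $\beta\in B_v$. Each is convex and at distance at least $\delta$ from $P_{\beta^*}$. Let $\phi$ be the maximum of the corresponding tests in (F3), computed from $\mD_2$. Then $\Ep_1\phi\le3e^{-22v}$, and $\Ep_1[(1-\phi)\mL(\beta)]\le e^{-27v}$ for $\beta\in B_v\cap(F_0\cup F_1\cup F_2)$. In each component of $\tilde\Pi$, bound the determinantal weight by one on the sieve and use Lemma~\ref{lem:sieve} off the sieve. This gives
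\[
\Ep_1\Big[(1-\phi)\int_{B_v}\mL\,\dd\tilde\Pi\Big]\le e^{-27v}+4e^{-v}\le5e^{-v}.
\]
Since $\Pi(B_v\mid\mD)\le\phi+\mone\{Z<e^{-v/2}\}+e^{v/2}(1-\phi)\int_{B_v}\mL\,\dd\tilde\Pi$, it follows that
\[
\Ep\,\Pi(B_v\mid\mD)\le3e^{-22v}+\Pr(-2\log Z>v)+5e^{-v/2}.
\]
Note that $B_v=\{mH^2>243Lv\}$ and $(-\log Z)_+\le-\log Z+Z$. Integration over $v>0$ yields
\begin{equation}\label{eq:step1}
\frac{m}{243L}\,\Ep\int H^2(P_\beta,P_{\beta^*})\,\Pi(\dd\beta\mid\mD)\le13+2\,\Ep[-\log Z].
\end{equation}

\emph{Step 2: the denominator.} Condition on $\mD_1$ and $\bX_2$. Let $\mK(\beta)=\sum_{i>m}K(Q_{x_i^\top\beta^*},Q_{x_i^\top\beta})$ and $Z_0=\int e^{-\mK}\dd\tilde\Pi$. Jensen's inequality for the probability measure $\mu=Z_0^{-1}e^{-\mK}\tilde\Pi$ gives
\[
\log Z\ge\log Z_0+\int(\log\mL+\mK)\,\dd\mu .
\]
The last integral has conditional mean zero, so $\Ep[-\log Z]\le\Ep[-\log Z_0]$.

With $b=\sum_{i>m}\ell(x_i^\top(\beta^*-T_kw))$, we have $\mK(T_k\theta)\le2Lb+2L\|\bX_2T_k(\theta-w)\|^2$. For $s'\in[s/2,s]$, (F1) and the inequality $1+4Lx\le(1+x)^{4L}$ give
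\begin{align*}
\int e^{-\mK}\dd\gamma_{k,s'}&\ge e^{-2Lb-\|w\|^2/(2s')}\det\big(I_m+4Ls'\bX_2\Gamma_k\bX_2^\top\big)^{-1/2}\\
&\ge e^{-2Lb-\|w\|^2/s}\,\Delta_k(s)^{4L}.
\end{align*}
Moreover, $\Delta_k(s')\ge\Delta_k(s)$ and $\pi_0([s/2,s])\ge e^{-|\log s|}/8$. Therefore
\[
-\log Z_0\le\log24+|\log s|+2Lb+\|w\|^2/s-(4L+1)\log\Delta_k(s).
\]
Take expectations and substitute into \eqref{eq:step1}.
\end{proof}

\subsection{Approximation in the span of the sample}
The following lemma replaces the concentration of $\hat\Sigma$. It shows that a combination of the observed covariates with small coefficients predicts almost as well as $\beta^*$. The proof discards a few observations by the barrier method of \cite{BSS12}, which was applied to random vectors in \cite{SV13,CSV17}. It then applies the potential argument of online ridge regression \cite{V01,AW01} to the rest. The discarding is only a device of the proof.

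\begin{lemma}\label{lem:approx}
For every $\tau>0$, there is a $\mD_1$-measurable $w\in\R^m$ with $\|w\|^2\le R^2/(4m\tau)$ and
\[
\Ep\big[\{X^\top(\beta^*-\bX_1^\top w)\}^2\wedge1\big]\le12R^2\tau+\frac{5\Lambda_2(\tau)}{m}.
\]
\end{lemma}

\begin{proof}
Since $\Lambda_2$ increases with each $\lambda_j$, we may assume that the $\lambda_j$ are the eigenvalues of $\Sigma$. Let $\sP$ project onto the eigenvectors with $\lambda_j>\tau$. For $i\le m$, set $h_i=\sP x_i$ and $z_i=\Sigma^{1/2}(I-\sP)x_i$. The matrix $\Xi=\Ep z_iz_i^\top=\Sigma^2(I-\sP)$ satisfies $\|\Xi\|\le\tau^2$.

\emph{Step 1: the small eigenvalues.} Let $u_i=2\tau^2(m+i)$ and $A_0=0$. For $i=1,\dots,m$, define
\[
B_i=(u_iI-A_{i-1})^{-1},\qquad\chi_i=\mone\{z_i^\top B_iz_i\le1/2\},\qquad A_i=A_{i-1}+\chi_iz_iz_i^\top .
\]
By induction, $u_iI-A_i$ is positive definite, so $\|A_i\|\le4m\tau^2$. The Sherman--Morrison formula gives $(u_iI-A_i)^{-1}\preceq B_i+2B_iz_iz_i^\top B_i$. Thus $\Phi_i=\tr\{\Xi(u_iI-A_i)^{-1}\}$ satisfies
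\[
\Ep[\Phi_i\mid x_1,\dots,x_{i-1}]\le\tr(\Xi B_i)+2\tr(\Xi B_i\Xi B_i)\le\tr\{\Xi(B_i+2\tau^2B_i^2)\}\le\Phi_{i-1}.
\]
The last step uses $u_{i-1}I-A_{i-1}=B_i^{-1}-2\tau^2I$ and $1/x+\eta/x^2\le1/(x-\eta)$ for $x>\eta>0$. By Markov's inequality, $\Pr(\chi_i=0)\le2\Ep\tr(\Xi B_i)\le2\Ep\Phi_{i-1}\le2\Phi_0$. Hence
\begin{equation}\label{eq:discard}
\Ep\sum_{i=1}^m(1-\chi_i)\le2m\Phi_0=\sum_{j:\lambda_j\le\tau}\frac{\lambda_j^2}{\tau^2}.
\end{equation}

\emph{Step 2: the large eigenvalues.} For $0\le i\le m$, let
\[
V_i=m\tau I+\sum_{l\le i}\chi_lh_lh_l^\top,\qquad d_i=m\tau V_i^{-1}\sP\beta^*,\qquad G_i=(m\tau)^2(\sP\beta^*)^\top V_i^{-1}\sP\beta^* .
\]
Put $a_i=h_i^\top V_{i-1}^{-1}h_i$. The vector $d_{i-1}$ lies in the range of $\sP$, so $h_i^\top d_{i-1}=x_i^\top d_{i-1}$. The rank-one update formulas give
\[
G_{i-1}-G_i=\frac{\chi_i(x_i^\top d_{i-1})^2}{1+a_i},\qquad\sum_{i=1}^m\chi_i\log_2(1+a_i)=\log_2\det\frac{V_m}{m\tau}.
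\]
By considering the case $\chi_i=0$, and the case $\chi_i=1$ with $a_i\le1$ or $a_i>1$, we find
\[
(x_i^\top d_{i-1})^2\wedge1\le(1-\chi_i)+2(G_{i-1}-G_i)+\chi_i\log_2(1+a_i).
\]
Now sum over $i$ and take expectations. We have $G_0\le m\tau R^2$, $G_m\ge0$, and $\Ep V_m\preceq m\tau I+m\sP\Sigma$. Concavity of $\log\det$ and \eqref{eq:discard} give
\begin{align*}
\sum_{i=1}^m\Ep\big[(x_i^\top d_{i-1})^2\wedge1\big]
&\le2m\tau R^2+\sum_{j:\lambda_j\le\tau}\frac{\lambda_j^2}{\tau^2}+\sum_{j:\lambda_j>\tau}\log_2\Big(1+\frac{\lambda_j}{\tau}\Big)\\
&\le2m\tau R^2+\frac{\Lambda_2(\tau)}{\log2},
\end{align*}
where we used $x\le\log_2(1+x)$ on $[0,1]$. Since $x_i$ is independent of $d_{i-1}$, there is a nonrandom $i\in\{0,\dots,m-1\}$ with
\begin{equation}\label{eq:goodtime}
\Ep\big[(X^\top d_i)^2\wedge1\big]\le2R^2\tau+\frac{\Lambda_2(\tau)}{m\log2}.
\end{equation}

\emph{Step 3: the coefficients.} For this $i$, set $w_l=\chi_lh_l^\top V_i^{-1}\sP\beta^*$ for $l\le i$, and $w_l=0$ otherwise. Then
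\[
\|w\|^2=(\sP\beta^*)^\top V_i^{-1}(V_i-m\tau I)V_i^{-1}\sP\beta^*\le\frac{R^2}{4m\tau},
\]
because $(x-m\tau)/x^2\le1/(4m\tau)$. Also $\sum_lw_lh_l=\sP\beta^*-d_i$, so
\[
\beta^*-\bX_1^\top w=d_i+(I-\sP)\beta^*-\sum_lw_l(I-\sP)x_l .
\]
The second term has squared $\Sigma$-norm at most $R^2\tau$. The third has squared $\Sigma$-norm $\|\sum_lw_lz_l\|^2\le\|A_i\|\,\|w\|^2\le R^2\tau$, since $w$ is supported on $\{l\le i:\chi_l=1\}$. The claim follows from \eqref{eq:goodtime} and $(a+b+c)^2\wedge1\le3(a^2\wedge1)+3b^2+3c^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
If $r_k=1$, then \eqref{eq:main} is trivial. If $r_k=R^2\lambda_1$, apply Proposition~\ref{prop:oracle} to the component $\Gamma_0$ with $s=1$ and $w=0$.

Otherwise $\Lambda_k(r_k/R^2)=nr_k$ by continuity. Put $t=r_k\vee n^{-1}$, $\tau=t/R^2$, and $s=(m\tau)^{-k}$. Then $\Lambda_k(\tau)\le nt$ and $|\log s|\le C(nt+|\log R|)$. Use $\det(I+AB)=\det(I+BA)$ and the concavity of $\log\det$, first in $\bX_2^\top\bX_2$ and then in $\Gamma_k$. This gives
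\[
-2\Ep\log\Delta_k(s)\le\Ep\log\det\big(I_p+sm\Sigma^{1/2}\Gamma_k\Sigma^{1/2}\big)\le\log\det(I_p+sm^k\Sigma^k)\le\Lambda_k(\tau).
\]
For $k=1$, take $w=\beta^*$. The approximation term in Proposition~\ref{prop:oracle} vanishes, and $\|w\|^2/s\le mt$. For $k=2$, take $w$ from Lemma~\ref{lem:approx}. The approximation term is at most $22t$, and $\|w\|^2/s\le mt/4$. In both cases \eqref{eq:main} follows.

For the remaining statements, let $D=g(u)-g(v)$ and $y_0=\{g(u)+g(v)\}/2$. The Cauchy--Schwarz inequality applied to $D=\int(y-y_0)(\sqrt{q_u}-\sqrt{q_v})(\sqrt{q_u}+\sqrt{q_v})$ gives $D^2\le4H^2(Q_u,Q_v)(2\sigma^2+D^2/2)$. Hence $D^2\wedge1\le(8\sigma^2+2)H^2(Q_u,Q_v)$, and so $\mE(f_\beta)\le(8\sigma^2+2)H^2(P_\beta,P_{\beta^*})$. Finally, $D^2\le(1\vee4G^2)(D^2\wedge1)$ if $|g|\le G$. \qed

\section{Proof of the Lower Bounds}
Replacing $(X,\beta^*,\lambda)$ by $(RX,\beta^*/R,R^2\lambda)$, we assume $R=1$. In each part, we bound $\mR_n$ from below by an average risk.

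\subsection{Proof of Theorem~\ref{thm:lower}(i)}
We build sparse covariates whose coordinates carry unknown signs. A new covariate cannot be predicted unless its support meets that of a training covariate, and the chance of this is governed by the squared eigenvalues.

Choose $u_0$ with $\delta_0=|g(u_0)-g(-u_0)|>0$. Since $t\le\lambda_1$, the first term of $N(t)$ equals $1$. If $N(t)\ge2$, put $\omega_j=(\lambda_{j+1}/t)\wedge1$ for $j<p$, and $\omega_p=0$. Otherwise put $\omega=e_1$. In both cases $N_0:=\|\omega\|^2\ge1\vee\{N(t)/2\}$. Let
\[
\eta=\frac{t}{1+8u_0^2}\wedge\frac{N_0}{16n}.
\]
Take independent variables $B_j\sim\mathrm{Ber}(\omega_j/N_0)$ for $j\le p$, $\zeta\sim\mathrm{Ber}(\eta)$, and a uniform sign $\xi$. The sum $U=\sum_j\omega_jB_j$ has mean $1$ and variance at most $1$. The Paley--Zygmund inequality gives $\Pr(U\ge1/2)\ge1/8$. For a diagonal matrix $S$ of signs, define
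\[
X=u_0\,\zeta\,\xi\,\frac{\sqrt{N_0}}{U}\,\mone\{U\ge1/2\}\,SB,\qquad\beta^*=\frac{S\omega}{\sqrt{N_0}},
\]
with $X=0$ when $U<1/2$. Then $X$ is centered, $\|\beta^*\|=1$, and $X^\top\beta^*=u_0\zeta\xi\mone\{U\ge1/2\}$. Moreover,
\[
\Sigma\preceq4u_0^2\eta N_0\,S\,\Ep[BB^\top]S\preceq\frac t2\,S\Big\{\frac{\omega\omega^\top}{N_0}+\mathrm{diag}(\omega)\Big\}S .
\]
The matrix in braces has norm at most $2$. In the first case, its $(j+1)$th eigenvalue is at most $\omega_j\le\lambda_{j+1}/t$ by interlacing. In the second case, it has rank one. Hence $P_X\in\mP(\lambda)$.

Draw $S$ uniformly. Index the training variables by $i=1,\dots,n$ and an independent test point by $i=0$. Let $\mathcal G$ be the event that $\zeta^{(0)}=1$, $U^{(0)}\ge1/2$, and the support $J$ of $B^{(0)}$ is disjoint from that of every $B^{(i)}$ with $i\ge1$ and $\zeta^{(i)}=1$. Two independent supports meet with probability at most $\sum_j\omega_j^2/N_0^2=1/N_0$. Thus
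\[
\Pr(\mathcal G)\ge\eta\Big(\frac18-\frac{n\eta}{N_0}\Big)\ge\frac{\eta}{16}.
\]
Condition on values of all $(\zeta^{(i)},B^{(i)})$ for which $\mathcal G$ holds. The training data then involve neither $\xi^{(0)}$ nor $(S_{jj})_{j\in J}$. The test covariate is a function of $(\xi^{(0)}S_{jj})_{j\in J}$, which is independent of $\xi^{(0)}$. Therefore $\hat f(X^{(0)})$ is conditionally independent of $\xi^{(0)}$, while the target is $g(u_0\xi^{(0)})$. The conditional loss is at least $\{(\delta_0^2/4)\wedge1\}/2$. This proves $\mR_n\ge c\eta$, which is the first claim.

For the second claim, take $t=r_2$. By \eqref{eq:floor}, $\lambda_1/t\le1\vee(n\lambda_1/\log2)$. Hence
\[
nt\le\Lambda_2(t)\le\{1+\log(1+\lambda_1^2/t^2)\}N(t)\le C\log(2+n\lambda_1)\,N(t),
\]
and the first claim applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii) and (iii)}
We show that a block of coordinates with a large variance can hide one of many alternatives. Let $b=1$ in case (ii) and $b=3$ in case (iii). The use of points in convex position to produce a logarithm is familiar from lower bounds for halfspaces \cite{MN06}.

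\begin{lemma}\label{lem:block}
There are constants $c_0,C_0>0$ and $a\ge1$, depending only on $g$, with the following property. For each integer $M\ge2$, there are vectors $\theta_1^M,\dots,\theta_M^M$ in the unit ball of $\R^b$ and a finite measure $\nu_M$ on $\R^b$ such that $\int z\,\dd\nu_M=0$, $\int\|z\|^2\dd\nu_M\le M^a$, and, for $l\ne l'$, the function $D(z)=g(z^\top\theta_l^M)-g(z^\top\theta_{l'}^M)$ satisfies
\[
c_0\le\int(D^2\wedge1)\,\dd\nu_M\le\int D^2\,\dd\nu_M\le C_0 .
\]
The total mass of $\nu_M$ is $1$ in case {\rm(ii)} and $2M$ in case {\rm(iii)}.
\end{lemma}

\begin{proof}
In case (ii), let $\nu_M$ be uniform on $[-\pi M,\pi M]$ and $\theta_l^M=l/M$. Orthogonality gives $\int D^2\dd\nu_M=g_1^2>0$, and $|D|\le2|g_1|$. The claims follow with $a=4$.

In case (iii), choose $u_1$ with $\delta_1=|g(u_1)-g_-|>0$. Put $\phi_l=2\pi l/M$ and $\rho=C_1M^{2+1/\alpha}$, where $C_1\ge4|u_1|$ is a large constant. Define
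\[
z_l=\rho\,(\cos\phi_l,\sin\phi_l,1),\qquad\theta_l^M=\tfrac12\big(\cos\phi_l,\sin\phi_l,-1+2u_1/\rho\big).
\]
Then $\|\theta_l^M\|\le1$. Let $\nu_M$ give mass $1$ to each $z_l$ and mass $M$ to $(0,0,-\rho)$. This measure is centered, and $\int\|z\|^2\dd\nu_M=3M\rho^2\le M^a$ for a suitable $a$. The function $D$ vanishes at $(0,0,-\rho)$.

We have $z_l^\top\theta_l^M=u_1$. For $j\ne l$, the bound $1-\cos(\phi_j-\phi_l)\ge8/M^2$ gives $z_j^\top\theta_l^M\le u_1-4C_1M^{1/\alpha}$. If $C_1$ is large enough, it follows that $|g(z_j^\top\theta_l^M)-g_-|\le\delta_1/M$. Thus $\delta_1/2\le|D|\le2\delta_1$ at $z_l$ and $z_{l'}$, and $|D|\le2\delta_1/M$ at the other $z_j$. We may take $c_0=(\delta_1^2/4)\wedge1$ and $C_0=12\delta_1^2$.
\end{proof}

Let $t=r_2$. For $j\le\lfloor p/b\rfloor$, put $\mu_j=\lambda_j$ in case (ii) and $\mu_j=\lambda_{3j}/\kappa$ in case (iii). In the latter case, $\kappa\ge1$, $\mu_j\le1$, and $\lambda_i\le\kappa^2\mu_j$ for $j=1\vee\lfloor i/3\rfloor$. Each $j$ arises from at most five indices $i$. So in both cases $\Lambda_2(t)\le C\sum_j\log(1+\mu_j^2/t^2)$. Set
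\[
M_j=\lfloor(\mu_j/t)^{1/a}\rfloor,\qquad J=\{j:M_j\ge4\},\qquad V=\sum_{j\in J}\log M_j .
\]
The term $\log(1+\mu_j^2/t^2)$ is at most $(4a+1)\log M_j$ for $j\in J$, and at most $16^a\{(\lambda_j/t)\wedge1\}^2$ for $j\notin J$. Consequently,
\[
nt\le\Lambda_2(t)\le C_2\{V+N(t)\}.
\]
If $N(t)\ge nt/(2C_2)$, part (i) gives the result. We may therefore assume $V\ge nt/(2C_2)$.

Put $w_j=(\log M_j)/V$ for $j\in J$, so that $\sum_jw_j=1$. Let $\iota_j:\R^b\to\R^p$ place $z/\sqrt{w_j}$ in the $j$th block of $b$ coordinates. For a constant $\eta\in(0,1/2]$ chosen below, let $P_X$ be the sum over $j\in J$ of the images of $\eta tw_j\nu_{M_j}$ under $\iota_j$, completed to a probability measure by an atom at $0$. This is possible because each $\nu_{M_j}$ has mass at most $2/t$. The law $P_X$ is centered. Its covariance is block diagonal, and the $j$th block has norm at most $\eta tM_j^a\le\mu_j\le\lambda_{bj}$. Hence $P_X\in\mP(\lambda)$.

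Draw independent uniform labels $l_j\in\{1,\dots,M_j\}$. Let the $j$th block of $\beta^*$ be $\sqrt{w_j}\,\theta^{M_j}_{l_j}$ for $j\in J$, and let all other coordinates vanish. Then $\|\beta^*\|\le1$. The KL divergence between the laws of $\mD$ under two label vectors that differ only in $l_j$ is at most
\[
n\eta tw_jL'C_0\le2C_2\eta L'C_0\log M_j\le\tfrac14\log M_j,
\]
provided that $\eta$ is small enough. By Fano's inequality, applied conditionally on the other labels, any estimator of $l_j$ errs with probability at least $3/4-\log2/\log M_j\ge1/4$.

Given $\hat f$, estimate $l_j$ by the label $l$ for which $z\mapsto g(z^\top\theta_l^{M_j})$ is closest to $\hat f\circ\iota_j$ in the pseudometric $[\int\{(f-f')^2\wedge1\}\dd\nu_{M_j}]^{1/2}$. When this estimator errs, the triangle inequality and Lemma~\ref{lem:block} show that block $j$ contributes at least $\eta tw_jc_0/4$ to $\mE(\hat f)$. Summing over $j$ gives $\mR_n\ge\eta c_0t/16$. \qed

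\section{Proof of the Extensions}

\subsection{Proof of Theorem~\ref{thm:random}}
Let $\tilde Q_u$ be the law of $\tilde Y$ when $Y\sim Q_u$, and let $\varphi_u$ be the characteristic function of $Q_u$. Given $(\Omega,\Psi)$, the variable $W$ is Bernoulli with parameter $\frac12+\frac14\operatorname{Im}\{e^{i\Psi}\varphi_u(\Omega)\}\in[\frac14,\frac34]$. On this interval, both $K$ and $H^2$ between Bernoulli laws are within universal constant factors of the squared difference of the parameters. Averaging over $(\Omega,\Psi)$ gives
\[
K(\tilde Q_u,\tilde Q_v)\asymp H^2(\tilde Q_u,\tilde Q_v)\asymp\Ep|\varphi_u(\Omega)-\varphi_v(\Omega)|^2 .
\]
Let $D=g(u)-g(v)$. For binary responses, the last expectation equals $2(1-e^{-1/2})D^2$, and $|D|\le1$. For Gaussian responses, it equals
\[
2(1+2\sigma^2)^{-1/2}\big\{1-e^{-D^2/(2+4\sigma^2)}\big\}.
\]
In both cases it is of order $D^2\wedge1$. Since $g$ is Lipschitz, the family $(\tilde Q_u)$ satisfies Assumption~\ref{ass:2}. In addition, the squared Hellinger distance between the joint laws of $(X,\tilde Y)$ under $\beta$ and $\beta^*$ is of order $\mE(f_\beta)$. Now apply \eqref{eq:main} to this family. The proof of Corollary~\ref{cor:minimax} uses Assumption~\ref{ass:2} only through this upper bound. \qed

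\subsection{Proof of Theorem~\ref{thm:unbounded}}
We first show that a small clipped loss forces $\|\beta\|_\Sigma$ to be bounded. For $\|\beta\|_\Sigma>0$, the variable $U=X^\top\beta/\|\beta\|_\Sigma$ is centered and has variance one, and $\Ep U^4\le C$ by \eqref{eq:tail}. H\"older's inequality gives $\Ep U_+=\Ep U_-=\Ep|U|/2\ge c$. By the Paley--Zygmund inequality, there is $c_1>0$ such that $\Pr(U\ge c_1)\ge c_1$ and $\Pr(U\le-c_1)\ge c_1$.

Since $\|\beta^*\|_\Sigma\le\kappa$, there is $C_1$ with $\Pr(|f_{\beta^*}(X)|>C_1)\le c_1/2$. By the growth of $|g|$, there is $C_2$ such that $\|\beta\|_\Sigma>C_2$ implies $\Pr(|f_\beta(X)|\ge C_1+1)\ge c_1$, and hence $\mE(f_\beta)\ge c_1/2$.

On the set $B=\{\beta:\mE(f_\beta)<c_1/2\}$, we therefore have $\|\beta-\beta^*\|_\Sigma\le C_2+\kappa$. By \eqref{eq:tail} and the Lipschitz property, $D=f_\beta(X)-f_{\beta^*}(X)$ then satisfies $\Pr(|D|>z)\le2e^{-z/C}$. Taking $T\ge1$ to be a large multiple of $\log n$, we obtain, for $\beta\in B$,
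\[
\|f_\beta-f_{\beta^*}\|_{L_2(P_X)}^2\le T^2\mE(f_\beta)+\Ep\big[D^2\mone\{|D|>T\}\big]\le C(\log n)^2\big\{\mE(f_\beta)+n^{-1}\big\}.
\]
By Theorem~\ref{thm:upper} and Markov's inequality, $\Ep\,\Pi(B^c\mid\mD)\le C\bar r_1$. For the same reason, and since $\bar r_1\ge1/n$, the part of $B$ on which the left side exceeds $M\bar r_1(\log n)^2$ has expected posterior mass at most $C/M$. \qed

\end{document}
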